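# A stretched-exponential lower bound for noise characterization with natural visibility graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential motif profile of a natural visibility graph (VG) depends on the marginal distribution of the series, and it has been proposed as a way of telling white noises apart. Here we show how costly this can be. Let $\varphi$ be the standard Gaussian density, let $0<a\le1$, and let $\omega$ be large. The white noises with marginals $\varphi(x)(1\pm a\sin\omega x)$ have VGs whose laws differ by at most $e^{-L}$ in total variation for all series lengths up to $e^{L}$, where $L=c\,\omega^{1/10}$. This covers motifs of every size, any other graph feature, and joint use of the horizontal visibility graph. We then consider recovering a marginal $e^{-U}$ with $1/2\le U''\le2$ from the VG, up to location and scale and with small total variation error $\varepsilon$. In the worst case, the length needed lies between $\exp(c\,\varepsilon^{-1/20})$ and $\exp(\varepsilon^{-49})$. From the series itself, $O(\varepsilon^{-5/2})$ data are known to suffice.

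## I. INTRODUCTION

Visibility algorithms [1,2] turn a time series into a graph, so that the series can be described and classified through graph features. Among these features are the sequential motifs of Iacovacci and Lacasa [3,4], which are the subgraphs induced by consecutive nodes. For the horizontal visibility graph (HVG), all white noises with a continuous marginal share one motif profile. The natural visibility graph (VG) behaves differently. For instance, the path on four nodes has frequency $5/36$ for uniform noise and about $0.13386$ for Gaussian noise [4]. That work also separated four marginals numerically, observed that empirical profiles converge as a power of the series length, and recommended VG motifs for problems in which the marginal matters.

Later work has continued to extract information about amplitudes from combinatorial representations, for example from VG degrees [5] or from the ordinal patterns of an integrated series [6]. To our knowledge, no bound has been proved on the length of series that a VG needs in order to resolve an unknown marginal. One might hope that larger motifs, or better features, would resolve it at a polynomial rate, as the series itself does.

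In this paper we show that this is impossible, even for smooth log-concave marginals arbitrarily close to a Gaussian. Our lower bound applies to the whole graph, and hence to every feature computed from it. For marginals $e^{-U}$ with $1/2\le U''\le 2$ we also prove an upper bound of the same form, with a different exponent. In this class, the best worst-case error from a VG with $N$ nodes lies between two negative powers of $\log N$.

Some of the ingredients are classical. The reconstruction of a distribution from invariant statistics of a small sample goes back to Kovalenko, Prokhorov and others; see [8,9]. Oscillating perturbations whose phase escapes translation-invariant statistics of bounded order are a familiar device in such problems; see also [10]. That device is not enough here, because a VG chains its comparisons along the entire series. Our main step is to show that the chain can be cut into short pieces. To do so we count connected families of disjoint events, as Beck did for the local lemma [11]. We also use the standard two-point method and Pinsker's inequality [12].

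The paper is organized as follows. Section II recalls the definitions and states the results. Section III proves that the two noises are indistinguishable and deduces the lower bound. Section IV constructs motifs that nearly fix the shape of a series and uses them to prove the upper bound. Section V concludes.

## II. VISIBILITY GRAPHS AND NOISE CHARACTERIZATION

For a real series $x$ and indices $i<j<k$, let
$$
h_{ijk}(x)=\frac{(k-j)x_i+(j-i)x_k}{k-i}-x_j
$$
be the height of the chord from $i$ to $k$ above the datum at $j$. The VG links $i<k$ when $h_{ijk}(x)>0$ for all $i<j<k$, and we then say that $i$ and $k$ see each other. The HVG links them when $x_j<\min(x_i,x_k)$ for all such $j$. Nodes keep their time labels. The VG is unchanged by $x_i\mapsto\alpha x_i+\beta+\gamma i$ with $\alpha>0$. We will often use
$$
|h_{ijk}(x)-h_{ijk}(y)|\le2\|x-y\|_\infty . \tag{1}
$$

A white noise is an i.i.d. series. If its marginal density is $f$, its $n$-motif profile $Z^n(f)$ is the law of the VG of $n$ consecutive data. We write $\mathrm{TV}$ for total variation distance. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

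### A. The estimation problem

A VG carries no information about location or scale, so we compare marginals through
$$
d(f,g)=\inf_{\alpha>0,\ \beta\in\mathbb R}\mathrm{TV}\big(f,\ \alpha g(\alpha\,\cdot+\beta)\big).
$$
This is symmetric and satisfies the triangle inequality.

Let $\mathcal F$ be the class of densities $e^{-U}$ on $\mathbb R$ with $U\in C^2$ and $1/2\le U''\le2$. An estimator assigns a density $\hat f$ to each VG on $N$ nodes. Let $N(\varepsilon)$ be the least $N$ for which some estimator achieves $d(\hat f,f)\le\varepsilon$ with probability at least $2/3$, for every white noise with marginal $f\in\mathcal F$.

For comparison, suppose the series itself is observed. The maximum likelihood estimator of a log-concave density on $\mathbb R$ has squared Hellinger risk $O(N^{-4/5})$, uniformly in the density [7]. Thus $O(\varepsilon^{-5/2})$ data suffice. Since that estimator is affine equivariant, the same holds for the error $d$ when the series is known only up to location and scale.

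### B. Results

Let $\varphi$ be the standard Gaussian density. For $0<a\le1$ and $\omega>0$, consider the densities
$$
f_\pm(x)=\varphi(x)\,(1\pm a\sin\omega x). \tag{2}
$$

**Theorem 1.** *There are absolute constants $c,\omega_0>0$ with the following property. Let $\omega\ge\omega_0$, $0<a\le1$, $L=c\,\omega^{1/10}$ and $N\le e^L$. The joint laws of the VG and the HVG of $N$ white noise data, under $f_+$ and under $f_-$, are at total variation distance at most $e^{-L}$. In particular,*
$$
\|Z^n(f_+)-Z^n(f_-)\|_1\le2e^{-L}\qquad\text{for every motif size } n\le e^L .
$$

**Theorem 2.** *For all sufficiently small $\varepsilon>0$,*
$$
\exp\big(c\,\varepsilon^{-1/20}\big)\le N(\varepsilon)\le\exp\big(\varepsilon^{-49}\big).
$$
*The lower bound also holds if the estimator is given the HVG as well. The upper bound uses only motifs of size $O(\varepsilon^{-48})$.*

## III. TWO WHITE NOISES WITH ALMOST THE SAME VISIBILITY GRAPH

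We will give the observer a slightly blurred copy of the series. This copy settles every comparison except the near ties. We show that near ties link the nodes only into small clusters, and we also reveal the exact differences within each cluster. The graph is then known, but each cluster can still move up or down as a whole. That freedom averages out the sign in (2).

Throughout this section, $L$ is larger than an absolute constant, $N\le e^L$, and $Y_1,\dots,Y_N$ are independent standard Gaussian variables. Set
$$
M=4\sqrt L,\qquad \rho=1/M,
$$
so that $P(|Y_i|>M)\le e^{-8L}$. For $t\ge0$, call two nodes $i<k$ *$t$-visible* in a series $y$ if $h_{ijk}(y)\ge-t$ for all $i<j<k$.

### A. Almost visible nodes

**Lemma 1.** *There is an absolute constant $C_1$ such that, with $\Delta=C_1L^2$, the following holds with probability at least $1-2e^{-7L}$: all $|Y_i|\le M$, and every node is $5\rho$-visible in $Y$ from at most $\Delta$ other nodes.*

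*Proof.* Fix a node $v$ and consider the nodes to its right, extending $Y$ by further independent Gaussians when needed. Let $K$ be the power of two in $[4M^2,8M^2)$. For each $2^p\ge K$, cut the nodes whose distance from $v$ lies in $[2^p,2^{p+1})$ into $K$ equal consecutive blocks. List the blocks in order as $B_0,\dots,B_J$, stopping once distance $N$ is covered. Then $J\le CL^2$ and $|B_{t-1}|\le|B_t|\le2|B_{t-1}|$. Let $\mu_t$ be the maximum of $Y$ on $B_{t-1}$.

Suppose that $|Y_i|\le M$ for all $i\le N$, and that a node $k\le N$ of $B_t$, with $t\ge1$, is $5\rho$-visible from $v$. For $j\in B_{t-1}$ we have
$$
k-j\le2|B_t|\le\frac{k-v}{2M^2}.
$$
The chord from $v$ to $k$ has slope at most $2M/(k-v)$ in modulus, so its height at $j$ is at most $Y_k+\rho$. Hence $Y_k\ge\mu_t-6\rho$.

Let $\xi_t$ count the nodes $k\in B_t$ with $Y_k\ge\mu_t-6\rho$ if $\mu_t\le M$, and put $\xi_t=0$ otherwise. On the event above, at most $K+\sum_{t\ge1}\xi_t$ nodes to the right of $v$ are $5\rho$-visible from it.

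Write $\bar\Phi$ for the Gaussian tail. The hazard rate $\varphi/\bar\Phi$ is at most $1+M$ on $(-\infty,M]$, so $\bar\Phi(\mu-6\rho)\le e^{12}\bar\Phi(\mu)$ for $\mu\le M$. Given the data in $B_{t-1}$, the variable $\xi_t$ is therefore binomial with mean at most $2e^{12}T$, where $T=|B_{t-1}|\,\bar\Phi(\mu_t)$. Since $\bar\Phi(\mu_t)$ is the minimum of $|B_{t-1}|$ independent uniform variables, $P(T>u)\le e^{-u}$. Choose $\lambda>0$ with $2e^{12}(e^\lambda-1)=1/2$. Then
$$
E\,e^{\lambda\xi_t}\le E\,e^{T/2}\le2 .
$$

The $\xi_t$ with even index are independent, and so are those with odd index. Cauchy–Schwarz gives $E\exp(\frac\lambda2\sum_t\xi_t)\le2^{J/2}$. Thus $\sum_t\xi_t\le(J+2L^2)/\lambda$ except with probability at most $e^{-L^2}$. The left side of $v$ is treated in the same way. Summing over $v$, the total failure probability is at most $Ne^{-8L}+2Ne^{-L^2}\le2e^{-7L}$. ∎

### B. Clusters of near ties

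Set
$$
\eta=\frac1{24e^3M\Delta^3}=c\,L^{-13/2},\qquad m=3\lceil9L\rceil(\Delta+1)\le CL^3 . \tag{3}
$$
Let $i<k$ be $\eta$-visible in $y$. A triple $\{i,j,k\}$ with $i<j<k$ is *critical* if $h_{ijk}(y)\le\eta$. The pair $\{i,k\}$ is *critical* if $|y_i-y_k|\le\eta$. The *clusters* of $y$ are the connected components of the hypergraph of critical sets. A node in no critical set is a cluster by itself.

**Lemma 2.** *Suppose that $x$ has distinct entries and $\|x-y\|_\infty\le\eta/2$. Then the VG and the HVG of $x$ are determined by $y$ together with the differences $x_i-x_j$ for $i,j$ in the same cluster of $y$.*

*Proof.* If $i<k$ are not $\eta$-visible in $y$, then by (1) they are not linked in the VG of $x$. Suppose that they are $\eta$-visible. For a noncritical triple $\{i,j,k\}$, (1) gives $h_{ijk}(x)>0$. For a critical triple, $h_{ijk}(x)$ is a combination of known differences. This determines the VG.

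For each edge $\{i,k\}$ of the VG we also know the sign of $x_k-x_i$. Either the pair is critical and the difference is known, or the sign is that of $y_k-y_i$.

Finally, the HVG is obtained by linking each node to the nearest higher node on each side, when there is one. That node is a VG neighbour, so it is the nearest higher VG neighbour on that side, which is known. ∎

**Lemma 3.** *With probability at least $1-3e^{-7L}$, every cluster of $Y$ has at most $m$ nodes.*

*Proof.* Round the series by setting $\tilde Y_i=\rho\lfloor Y_i/\rho\rfloor$. Let $\Gamma$ be the graph of pairs that are $3\rho$-visible in $\tilde Y$. By (1), every pair that is $\rho$-visible in $Y$ is an edge of $\Gamma$, and every edge of $\Gamma$ is $5\rho$-visible in $Y$.

Every critical set of $Y$ is a clique of $\Gamma$. This is clear for pairs. For a critical triple, $Y_j$ lies at most $\eta$ below the chord from $i$ to $k$, and so do the chords from $i$ to $j$ and from $j$ to $k$. All three pairs are therefore $2\eta$-visible, and $2\eta\le\rho$.

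By Lemma 1, with probability at least $1-2e^{-7L}$ all $|\tilde Y_i|\le M+\rho$ and $\Gamma$ has maximum degree at most $\Delta$. Condition on any such value of $\tilde Y$. Now $\Gamma$ is fixed, and the $Y_i$ are still independent. Their conditional densities are at most $e^2/\rho$, because $\log\varphi$ varies by at most $2$ on each rounding interval.

From now on, a clique means a clique of $\Gamma$ with two or three nodes. Call it *tight* if $|Y_i-Y_k|\le\eta$ or $|h_{ijk}(Y)|\le\eta$, respectively. Critical sets are tight. Each of these linear forms has a coefficient $\pm1$, so a given clique is tight with probability at most $p=2e^2\eta M$. These events are independent for disjoint cliques.

Call two cliques *adjacent* if they are disjoint and an edge of $\Gamma$ joins them. A node lies in at most $\Delta^2$ cliques, so a clique is adjacent to at most $3\Delta^3$ others. In a graph of maximum degree $D$, at most $(4D)^r$ connected sets of $r$ vertices contain a given vertex, as one sees by counting plane spanning trees. Take $r=\lceil9L\rceil$. The expected number of connected families of $r$ pairwise disjoint tight cliques is at most
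$$
N\Delta^2\,(12\Delta^3p)^r=N\Delta^2e^{-r}\le e^{-7L}.
$$

Suppose there is no such family, and consider a cluster with more than one node. Start from one of its critical sets. For as long as possible, add a critical set that is disjoint from all those already chosen and adjacent to one of them. This stops with fewer than $r$ sets. Let $Q$ be their union, and let $Q'$ consist of $Q$ and its neighbours in $\Gamma$.

A critical set that meets $Q'$ must meet $Q$, since otherwise it could have been added. Being a clique, it is then contained in $Q'$. Hence the cluster is contained in $Q'$, and $|Q'|\le3r(\Delta+1)=m$. ∎

### C. Averaging out the phase

*Proof of Theorem 1.* Under a reference measure $P_0$, let $Y_i$ and $W_i$, for $1\le i\le N$, be independent standard Gaussians. Put
$$
s=\frac{\eta}{2M},\qquad \tau=\frac{s}{\sqrt{1+s^2}},\qquad X_i=\frac{Y_i+sW_i}{\sqrt{1+s^2}} .
$$
Let $P_\pm$ have density $\Pi_\pm=\prod_i(1\pm a\sin\omega X_i)$ with respect to $P_0$. Under $P_\pm$ the pairs $(Y_i,W_i)$ are independent, and $X$ is a white noise with marginal $f_\pm$.

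By (3), $\tau\ge cL^{-7}$ and $m\le CL^3$. If the constant in $L=c\,\omega^{1/10}$ is small enough, then $\omega^2\tau^2\ge2m(m+8L)$, and so
$$
q:=\exp\Big(-\frac{\omega^2\tau^2}{2m}\Big)\le2^{-m}e^{-8L}. \tag{4}
$$
Averaging over $W_i$ gives
$$
E_0[\,1\pm a\sin\omega X_i\mid Y\,]\le1+q,\qquad E_0[\,\Pi_\pm\mid Y\,]\le(1+q)^N\le2 . \tag{5}
$$
Let $\mathcal E$ be the event that all clusters of $Y$ have at most $m$ nodes. By (5) and Lemma 3, $P_\pm(\mathcal E^c)\le6e^{-7L}$. Each factor of $\Pi_\pm$ is at most $2$, so we also have $P_\pm(\max_i|W_i|>M)\le2Ne^{-8L}\le2e^{-7L}$.

For each cluster $B$ of $Y$, let $\bar W_B$ be the mean of $W$ over $B$. Let $S$ consist of $Y$ and all the residuals $W_i-\bar W_B$, $i\in B$. The series $X$ has the same graphs as $Y+sW$. By Lemma 2, these graphs almost surely equal a fixed function of $S$ whenever $\max_i|W_i|\le M$. It remains to compare the two laws of $S$.

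Under $P_0$ and given $Y$, the cluster means and the residual vectors of the clusters are all independent, and $\bar W_B$ is a centred Gaussian of variance $1/|B|$. The likelihood ratio of $S$ is therefore
$$
E_0[\Pi_\pm\mid S]=\prod_B\Lambda_B^\pm,\qquad
\Lambda_B^\pm=E_0\Big[\prod_{i\in B}(1\pm a\sin\omega X_i)\Bigm|S\Big].
$$

Expand the product over $B$ in the exponentials $\exp(\mathrm i\omega\sum_{i\in B}k_iX_i)$ with $k_i\in\{-1,0,1\}$. The moduli of the coefficients sum to $(1+a)^{|B|}$. Changing the sign of $a$ affects only the terms in which $\sum k_i$ is odd, and hence nonzero. Averaging such an exponential over $\bar W_B$ leaves a number of modulus
$$
\exp\Big(-\frac{\omega^2\tau^2(\sum k_i)^2}{2|B|}\Big),
$$
which is at most $q$ on $\mathcal E$. Consequently $|\Lambda_B^+-\Lambda_B^-|\le2^{m+1}q$ on $\mathcal E$.

Now replace the factors $\Lambda_B^+$ by $\Lambda_B^-$ one cluster at a time. The factors are nonnegative. Given $Y$, those of different clusters are independent, with means at most $(1+q)^{|B|}$ by (5). On $\mathcal E$, using (4), we obtain
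$$
E_0\Big[\,\Big|\prod_B\Lambda_B^+-\prod_B\Lambda_B^-\Big|\Bigm|Y\Big]\le N\,2^{m+1}q\,(1+q)^N\le4e^{-7L}.
$$
The two laws of $S$ are thus at total variation distance at most
$$
2e^{-7L}+\tfrac12\big(P_+(\mathcal E^c)+P_-(\mathcal E^c)\big)\le8e^{-7L}.
$$
Adding the two probabilities that $\max_i|W_i|>M$, the laws of the graphs are at distance at most $12e^{-7L}\le e^{-L}$. ∎

### D. Distance between the two marginals

To deduce the lower bound, we must check that no change of location and scale brings $f_-$ too close to $f_+$.

**Lemma 4.** *If $\omega$ is large and $e^{-\omega}\le a\le\omega^{-2}/4$, then $f_\pm\in\mathcal F$ and $d(f_+,f_-)\ge a/6$.*

*Proof.* The second derivative of $\log(1\pm a\sin\omega x)$ has modulus at most $a\omega^2(1+a)/(1-a)^2\le1/2$. Hence $f_\pm\in\mathcal F$.

Let $g=\alpha f_-(\alpha\,\cdot+\beta)$. We may assume $\mathrm{TV}(f_+,g)\le a$. Since $\mathrm{TV}(f_\pm,\varphi)\le a/2$, the Gaussians $\varphi$ and $\alpha\varphi(\alpha\,\cdot+\beta)$ are within $2a$ of each other. Comparing their distribution functions at $0$ and $1$ gives $|\alpha-1|+|\beta|\le Ca$.

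With $\nu=\omega/\alpha$ we then have $\nu\ge\omega/2$ and $|\nu\beta|\le C/\omega$, so $\cos\nu\beta>0$. Therefore
$$
\int g(x)\sin\omega x\,dx=-e^{-\nu^2/2}\sin\nu\beta-\frac a2\Big(e^{-(\nu-\omega)^2/2}-e^{-(\nu+\omega)^2/2}\Big)\cos\nu\beta\le e^{-\omega^2/8}.
$$
On the other hand, $\int f_+(x)\sin\omega x\,dx=\frac a2(1-e^{-2\omega^2})$. The two integrals differ by at least $a/3$, so $\mathrm{TV}(f_+,g)\ge a/6$. ∎

*Proof of the lower bound in Theorem 2.* Take $a=13\varepsilon$ and $\omega=(4a)^{-1/2}$. By Lemma 4, no density is within $\varepsilon$ of both $f_+$ and $f_-$. If an estimator succeeds with probability $2/3$ under both, the two laws of the graphs must be at distance at least $1/3$. Theorem 1 then gives $N>\exp(c\,\omega^{1/10})$, and $\omega^{1/10}=(52\varepsilon)^{-1/20}$. ∎

No finite amount of extra smoothness removes the obstruction. For any fixed integer $r\ge2$ we may instead take $a=\omega^{-r}/4$. The first $r$ derivatives of $f_\pm/\varphi$ then stay bounded, and for small $\varepsilon$ the same argument gives the lower bound $\exp(c\,\varepsilon^{-1/(10r)})$.

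## IV. RECOVERING THE MARGINAL FROM LARGE MOTIFS

We now construct motifs that force a window of the series to follow a prescribed curve, up to scale and a linear trend. If the values of the curve are distributed according to $f$, such a motif is more frequent under $f$ than under any sufficiently different marginal in $\mathcal F$.

Windows are indexed by $0,\dots,n$. The *end pattern* of a window lists the VG neighbours of nodes $0$ and $n$ within it. Its probability under white noise with marginal $f$ is written $\pi_f(A)$. This is a sum of components of $Z^{n+1}(f)$.

### A. Rigid motifs

**Lemma 5.** *Let $n$ be larger than an absolute constant, $I=\lceil n^{3/4}\rceil$ and $H\ge1$. Let $z_0,\dots,z_n$ satisfy $|z_i|\le H/4$ and $|z_i-z_{i-1}|\le H/(4n)$. Call a window $u$ normalized if $u_0=u_n=H$ and $u_I=z_I$. There is an end pattern $A$, in which $0$ sees $n$, such that:*

*(i) every normalized $u$ with end pattern $A$ satisfies $\frac1{n+1}\sum_i(u_i-z_i)^2\le CH^2n^{-1/4}$;*

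*(ii) for some normalized $u$, every $x$ with $\|x-u\|_\infty\le n^{-3}$ has end pattern $A$.*

*Proof.* When $0$ sees $n$, define for $0<i<n$ the depth $D_i=h_{0in}>0$ and
$$
y_i=\log D_i,\qquad \ell_i=y_i-\log i,\qquad r_i=y_i-\log(n-i).
$$
Node $0$ sees $i$ exactly when $\ell_i<\ell_j$ for all $0<j<i$. Node $n$ sees $i$ exactly when $r_i<r_j$ for all $i<j<n$. The difference $r_i-\ell_i=\log\frac i{n-i}$ does not depend on the series. It grows by at least $2/n$ at every step, and by at most $2/I$ at every step inside the *middle range* $[I,n-I]$.

*Construction.* Put $\zeta_i=\log(H-z_i)$, so that $|\zeta_i-\zeta_{i-1}|\le1/(2n)$. We build a sawtooth $\hat y_1,\dots,\hat y_{n-1}$ with $\hat y_I=\zeta_I$, and define $\hat\ell$ and $\hat r$ from it as above. Each step is either a *left step*, which keeps $\hat\ell$ constant, or a *right step*, which keeps $\hat r$ constant. In other words, the series follows a line of sight from one of the two end nodes.

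Use left steps on $[1,I]$ and right steps on $[n-I,n-1]$. In the middle range, start with left steps. Switch to right steps as soon as $\hat y-\zeta\ge\kappa:=I^{-1/2}$, switch back as soon as $\hat y-\zeta\le-\kappa$, and continue in this way.

In the middle range a left step raises $\hat y-\zeta$ and a right step lowers it, by an amount between $1/(2n)$ and $2/I\le\kappa$. It follows that:

- $|\hat y-\zeta|\le2\kappa$ on the middle range;
- each maximal run of steps of one kind has at most $8\kappa n$ steps in the middle range;
- all but at most three runs have at least $\kappa I$ steps.

The nodes where left runs end are called *troughs*. They lie in $(I,n-I]$, and there are at most $n/(\kappa I)$ of them. The other endpoints of runs, including $1$ and $n-1$, are *peaks*. The remaining nodes of $[1,n-1]$ are *inner* nodes.

Define $A$ as follows. Nodes $0$ and $n$ see each other, and both see all peaks and troughs. Inner nodes of left runs are seen from $n$ but not from $0$. Inner nodes of right runs are seen from $0$ but not from $n$.

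*Proof of (ii).* Let $\lambda=1/(2n)$. Define $y^*$ to be $\hat y$ at inner nodes, $\hat y-\lambda$ at peaks and $\hat y-2\lambda$ at troughs. We claim that $\|y-y^*\|_\infty<\lambda/2$ implies end pattern $A$.

Indeed, $\hat\ell$ is constant on left runs and drops by at least $4\lambda$ at each right step, while $y-\hat y$ varies by less than $3\lambda$. So $0$ sees every node reached by a right step, and it also sees node $1$. In a left run from a peak $p$ to a trough $q$, the inner nodes have $\ell_i>\ell_p$ and are hidden from $0$. The trough has $\ell_q<\ell_p$ and is seen. The view from $n$ is symmetric, which proves the claim.

Set $u_0=u_n=H$ and $u_i=H-e^{y_i^*}$. This window is normalized, because $I$ is an inner node. Its depths are at least $c/n$. Moving all the data by at most $n^{-3}$ therefore keeps the depths positive and changes each $y_i$ by $O(n^{-2})<\lambda/2$.

*Proof of (i).* Let $u$ be normalized with end pattern $A$, and put $e_i=y_i-\hat y_i$, so that $e_I=0$. Consider a left run from $p$ to $q$. For $p\le i<q$, the pattern gives $\ell_q<\ell_p\le\ell_i$ and $r_i<r_q$. Since $e_i-e_q=\ell_i-\ell_q$, we obtain
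$$
0<e_i-e_q<\frac{2(q-i)}I\quad\text{for }\max(p,I)\le i<q,
\qquad
0<e_p-e_q\le e_{q-1}-e_q<\frac2I .
$$
The mirror inequalities hold for right runs within the middle range. In particular, the values of $e$ at consecutive troughs differ by less than $2/I$. Over the middle range, $e$ therefore varies by at most
$$
\frac n{\kappa I}\cdot\frac2I+2\cdot8\kappa n\cdot\frac2I=34\,nI^{-3/2}\le34\,n^{-1/8}.
$$
On that range we conclude that $|y_i-\zeta_i|\le Cn^{-1/8}$, and hence $|u_i-z_i|\le CHn^{-1/8}$.

For $0<i<I$ we have $r_i<r_I$, so $0<D_i<2D_I$. Likewise $0<D_i<2D_{n-I}$ for $n-I<i<n$. Thus $|u_i-z_i|\le CH$ at the $2I$ nodes outside the middle range. As $I/n\le2n^{-1/4}$, (i) follows. ∎

### B. Frequency of a rigid motif

**Lemma 6.** *There is an absolute constant $c_1>0$ such that the following holds for small $\varepsilon$, with $\delta=c_1\varepsilon^2$ and $n=\lceil\delta^{-24}\rceil$. If $f,g\in\mathcal F$ and $d(f,g)\ge\varepsilon$, then some end pattern $A$ satisfies*
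$$
\pi_f(A)\ge n^{-4n},\qquad \pi_g(A)\le\tfrac12\pi_f(A).
$$

*Proof.* Write $f=e^{-U}$ and $g=e^{-V}$, translated so that both have their mode at $0$. Then
$$
\frac{x^2}4-C\le U(x),V(x)\le x^2+C,\qquad |U'(x)|,|V'(x)|\le2|x| . \tag{6}
$$
Identify a window with a step function on $n+1$ equal cells of $(0,1)$. Write $\langle\cdot\rangle$ for the integral over $(0,1)$ and $\|\cdot\|$ for the $L^2$ norm.

*Choice of the pattern.* Let $Q$ be the quantile function of $f$. The positive function $f(Q(p))$ is concave, since its derivative is $-U'(Q(p))$. By (6) it is at least $c$ at $p=1/2$. Hence $Q'(p)\le C/\min(p,1-p)$.

The function $\psi(s)=Q(|2s-1|)$ is symmetric about $s=1/2$, and its values have density $f$. Clip the argument of $Q$ to $[\delta^2,1-\delta^2]$. The resulting function has supremum norm and Lipschitz constant at most $C\delta^{-2}$. Its squared distance from $\psi$ is at most $C\int_0^{\delta^2}\log^2(\delta^2/p)\,dp\le C\delta^2$.

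Let $z$ be the values of the clipped function at the midpoints of the cells, and apply Lemma 5 with $H=C\delta^{-2}$. For the resulting pattern $A$,
$$
\|u-\psi\|\le C\delta\qquad\text{for every normalized $u$ with end pattern $A$.} \tag{7}
$$
In particular $\|x\|\le C$ on the cube of Lemma 5(ii). By (6),
$$
\pi_f(A)\ge(2n^{-3})^{n+1}e^{-Cn}\ge n^{-4n}.
$$

*Change of variables.* Let $t_i=i/n-1/2$. Each window with end pattern $A$ is uniquely of the form $x=\alpha u+\beta+\gamma t$, where $\alpha>0$ and $u$ is normalized with the same pattern. Write $w=(\alpha,\beta,\gamma)$. The triple $(x_0,x_I,x_n)$ is an invertible linear function of $w$, so the Jacobian is a constant times $\alpha^{n-2}$. Up to this constant, $\pi_g(A)$ is the integral over $u$ of
$$
J_g(u)=\int_{\alpha>0}\alpha^{n-2}\,e^{-(n+1)\langle V(x)\rangle}\,dw ,
$$
and likewise for $f$. It suffices to prove $J_g(u)\le J_f(u)/2$ for every $u$ satisfying (7).

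*Upper bound for $J_g$.* Let $X=\alpha\psi+\beta+\gamma t$. The function $t$ is antisymmetric about $1/2$, so it is orthogonal to $\psi$ and to the constants. By (6), $\|\psi\|\le C$ and the variance of $\psi$ is at least $c$. Hence $c|w|\le\|X\|\le C|w|$. Also $\|x-X\|\le C\delta|w|$ by (7). For small $\delta$, (6) now gives
$$
\langle V(x)\rangle\ge c|w|^2-C,\qquad
\langle V(x)\rangle\ge\langle V(X)\rangle-C\delta|w|^2 . \tag{8}
$$
Pairing $s$ with $1-s$ and using the convexity of $V$ removes the trend:
$$
\langle V(X)\rangle\ge\langle V(\alpha\psi+\beta)\rangle .
$$
Let $\mathcal H=\langle U(\psi)\rangle$ be the entropy of $f$, so that $|\mathcal H|\le C$. Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, gives
$$
\langle V(\alpha\psi+\beta)\rangle-\log\alpha-\mathcal H=\mathrm{KL}\big(f\,\big\|\,\alpha g(\alpha\,\cdot+\beta)\big)\ge2\varepsilon^2 .
$$
Use the first bound in (8) when $|w|$ exceeds a large absolute constant, and the second otherwise. In both cases,
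$$
\langle V(x)\rangle-\log\alpha\ge\mathcal H+2\varepsilon^2-C\delta .
$$
The first bound in (8) also gives $\int e^{-3\langle V(x)\rangle}dw\le C$. Therefore
$$
J_g(u)\le C\exp\big[-(n-2)(\mathcal H+2\varepsilon^2-C\delta)\big].
$$

*Lower bound for $J_f$.* If $w$ is within $\delta$ of $(1,0,0)$, then $\|x-\psi\|\le C\delta$, so $\langle U(x)\rangle\le\mathcal H+C\delta$ by (6). Integrating over these $w$ gives
$$
J_f(u)\ge c\,\delta^3\exp\big[-(n-2)(\mathcal H+C\delta)\big].
$$
Thus $J_g(u)/J_f(u)\le C\delta^{-3}\exp[-(n-2)(2\varepsilon^2-C\delta)]$. Choose $c_1$ so that $C\delta\le\varepsilon^2$. The ratio is then at most $1/2$ for all small $\varepsilon$. ∎

### C. Finite series

*Proof of the upper bound in Theorem 2.* Take $n$ as in Lemma 6, and put $b=n^{-4n}/2$ and $R=100/b^2$. Cut a series of length $(n+1)R$ into $R$ disjoint windows. Their end patterns can be read from the VG, and they are independent.

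The empirical distribution $\hat\pi$ of these patterns satisfies $E\|\hat\pi-\pi_f\|_2^2\le1/R$. By Markov's inequality, $\|\hat\pi-\pi_f\|_2\le b/5$ with probability at least $3/4$.

Output any $g\in\mathcal F$ with $\|\hat\pi-\pi_g\|_2\le b/5$, or $\varphi$ if there is none. On the event above, such a $g$ exists and $\|\pi_f-\pi_g\|_\infty<b$. Lemma 6 then gives $d(f,g)<\varepsilon$. Finally, $n=O(\varepsilon^{-48})$, so $(n+1)R=\exp(O(n\log n))\le\exp(\varepsilon^{-49})$ for small $\varepsilon$. ∎

## V. CONCLUSIONS

Natural visibility graphs are sensitive to the marginal of a white noise, as was found in [4]. We have shown how far this sensitivity can be pushed for marginals $e^{-U}$ with $1/2\le U''\le2$. For large $N$, the smallest error $d$ that can be guaranteed with probability $2/3$ from a VG with $N$ nodes lies between $c(\log N)^{-20}$ and $(\log N)^{-1/49}$. The series itself gives an error $O(N^{-2/5})$. Larger motifs, other graph features and the addition of the HVG cannot close this gap.

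This is consistent with the fast convergence of motif profiles reported in [4]. A profile of fixed size is easy to estimate, but different marginals can have profiles that are almost identical up to very large sizes.

Two questions remain open. The exponents in Theorem 2 are far apart, and we have not determined the true one. Also, neither of the noises in (2) is Gaussian, so our lower bound does not rule out a VG test of Gaussianity that needs only polynomially many data.
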